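# Minimax Pointwise Rates for Regression with Repeated Measurements under Conditional Mean Restrictions and Fourier Decay Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function $g$ at a point from two error-ridden measurements of the regressor. As in Schennach (2004), the error distributions are unknown, one error is independent of the regressor, and the other disturbances obey conditional mean restrictions. Let $f$ be the density of the regressor. Suppose that the Fourier transforms of $f$ and $gf$ are $O(|t|^{-s})$, that the former has a bounded logarithmic derivative, and that the characteristic function of the measurement with independent error is at least of order $|t|^{-\mu}$, where $\mu>s>1$. Under a conditional moment bound of order above two, the minimax rate in probability is $n^{-(s-1)/(2\mu+1)}$. This is polynomially faster than Schennach's rate, and an estimator with no bandwidth attains it. If $g$ also has Hölder exponent $\beta>s-1$ near the point, the minimax rate is $n^{-\beta/(2\mu+1+2(\beta-s)_+)}$. Supersmooth cases are treated as well. In Schennach's example with a normal regressor and Laplace errors, one additional conditional mean restriction turns a logarithmic rate into a polynomial one.

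**Keywords:** Measurement error, Repeated measurements, Nonparametric regression, Minimax rate.

**JEL codes:** C14, C21

# 1 Introduction

## 1.1 Motivation

When a regressor is measured with an error of known distribution, the best rates for nonparametric regression are those of Fan & Truong (1993). Schennach (2004) showed that a second measurement can replace knowledge of that distribution, even if its own error is merely of conditional mean zero. Her Theorem 2 gives upper bounds on the rate in four smoothness regimes. It leaves open whether these bounds are sharp and how to choose the bandwidth.

Later improvements mostly concern mutually independent errors. With symmetric, identically distributed errors, Delaigle et al. (2008) recover the known-error rates for densities and regressions when the target is smooth enough. Without symmetry, the density bounds of Li & Vuong (1998) were sharpened by Comte & Kappus (2015), Kurisu & Otsu (2022a,b) and Chen & Zhang (2024). Dong et al. (2022) apply the same approach to varying coefficient regression. Capitao-Miniconi et al. (2024) obtain logarithmic minimax rates for compactly supported densities when no decay condition is placed on the noise. We know of no matching upper and lower bounds for Schennach's model in the regime where rates are polynomial.

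Under her conditions and a conditional moment bound, this paper establishes the following.

1. **Faster rates without a bandwidth.** A single estimator matches or improves her bound in all four regimes. In the ordinarily smooth regime it gains a power of $n$.
2. **The role of local smoothness.** Smoothness of $g$ near the point of interest improves the rate further, with no local condition on the design beyond positivity at the point.
3. **Lower bounds.** The rates are optimal under the parameter restrictions of Theorem 3, exactly in three regimes and up to logarithms in the fourth. In the ordinarily smooth regime the main restriction is a bounded logarithmic derivative, and we determine when the Fan–Truong rate is attainable.
4. **A way around a logarithmic rate.** Her Example 3 has a supersmooth design and an ordinarily smooth error. Its logarithmic rate is unavoidable over the corresponding class. In her simulation design for that example, polynomial rates follow once we use the fact that two of the disturbances are conditionally uncorrelated.

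Proofs are collected in the Appendix.

## 1.2 Background

Estimators built on the identity of Kotlarski (1967) integrate an estimated logarithmic derivative and exponentiate the result. The estimated Fourier transforms therefore carry a random factor $e^{\eta(t)}$. The variance of $\eta(t)$ is governed by $V(t)/n$, where $V$ is essentially the integral of the inverse squared modulus of an observable characteristic function. This integral appears in the risk bound of Comte & Kappus (2015), the closest precedent for our variance calculations.

Linearization requires $V/n\to0$ at the highest frequency used. We find that over a range of smoothness values the optimal cutoff has $V\asymp n$, so that $e^\eta$ does not tend to one. We keep the exponential and treat the estimation error as a stochastic integral. The tools are the dyadic argument of rough path theory (Lyons (1998), Gubinelli (2004)) and the bound on the bilinear Hilbert transform of Lacey & Thiele (1999).

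# 2 Estimation Procedure

We observe $n$ independent copies of $(y,x,z)$, where
$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x,\qquad z=x^*+\Delta z .$$
The latent regressor $x^*$ has density $f$, and $z$ has density $f_z$. After a translation of $x^*$, $x$ and $z$, the target is $g(0)$. We write $\mathcal Fk(t)=\int k(u)e^{itu}du$.

The procedure uses a known real function $w$ of the observation and a constant $\tau\in\mathbb R$. The basic choice is $w=1$, $\tau=0$. Another choice is used in Section 4.

**Assumption 1** $\Delta z$ is independent of $x^*$, and
$$E[\Delta y|x^*,\Delta z]=0,\qquad E[w\Delta x|x^*,\Delta z]=0,\qquad E[w|x^*,\Delta z]=E[w|x^*].$$

For $w=1$ this is Schennach's Assumption 1. If also $E[\Delta x\Delta y|x^*,\Delta z]=0$, it holds for $w=c+y$ with any constant $c$.

**Assumption 2** Let $U=e^{\tau z}(1+|y|+|w|+|wx|)$. For some $p\in(2,3]$ and $L\ge1$,
$$E\big[U^p+U\cdot|z|\big]\le L,\qquad E[U^2+U^p\mid z]\,f_z(z)\le L\quad\text{almost surely.}$$

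For the basic choice, with $f_z$ bounded and $E|z|<\infty$, this follows from Schennach's Assumption 11. She imposes that assumption for asymptotic normality, but not for her rates. Proposition 1 shows that some such condition is needed for a uniform improvement.

Define
$$m_a(t)=E[ae^{(\tau+it)z}],\qquad \phi_a(t)=E\big[E[a|x^*]e^{(\tau+it)x^*}\big],\qquad \psi(t)=E[e^{(\tau+it)\Delta z}].$$
Thus $\phi_1$ and $\phi_y$ are the Fourier transforms of $F_1(u)=e^{\tau u}f(u)$ and $F_y=gF_1$. When these transforms are integrable, we take $F_1$ and $F_y$ continuous.

**Theorem 1** *Let Assumptions 1 and 2 hold and let $m_w$ have no real zero. Then $q:=im_{wx}/m_w=\phi_w'/\phi_w$, and*
$$\frac{\phi_a(t)}{\phi_w(0)}=\frac{m_a(t)}{m_w(t)}\exp\int_0^tq,\qquad a=1,y .$$
*If $\phi_1,\phi_y$ are integrable and $f(0)>0$, then $g(0)=\operatorname{Re}\int_0^\infty\phi_y\big/\operatorname{Re}\int_0^\infty\phi_1$.*

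For the basic choice this is Schennach's identity. Moments of $xy$ play a related role in Schennach (2007). Leaving the real frequency axis to avoid zeros is an idea used for known errors by Belomestny & Goldenshluger (2021).

Let $\hat m_a$ be the sample analogue of $m_a$, and put
$$\hat q=\frac{i\hat m_{wx}}{\hat m_w},\qquad \hat\phi_a(t)=\frac{\hat m_a(t)}{\hat m_w(t)}\exp\int_0^t\hat q,\qquad v=\frac{1+|q|^2}{|m_w|^2},\qquad V(t)=\int_0^tv .$$
Define $\hat v$ and $\hat V$ in the same way from $\hat q$ and $\hat m_w$.

**Definition 1** Let $\ell_n=n^{-1/2}\ln n$ and $\hat S=\min\{n,\inf\{t\ge0:|\hat m_w(t)|\le\ell_n\}\}$. Set
$$\hat\kappa(t)=\Big(1-\frac{\hat V(t)}n\Big)_+1\{t<\hat S\},\qquad \hat g=\frac{\operatorname{Re}\int_0^{\hat S}\hat\kappa\,\hat\phi_y}{\operatorname{Re}\int_0^{\hat S}\hat\kappa\,\hat\phi_1}.$$

The weight $\hat\kappa$ replaces both the kernel and the bandwidth. The stop at $\hat S$ is a threshold in the spirit of Neumann (1997). To exploit higher local smoothness, we adapt the local polynomial construction of Delaigle et al. (2009).

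**Definition 2** Let $K$ be a probability density in the Schwartz class with $\mathcal FK$ supported in $[-1,1]$, and let $\kappa_j=\mathcal F[u^jK(u)]$. For a bandwidth $h$, put
$$\hat M_{a,j}=\frac1\pi\operatorname{Re}\int_0^{1/h}\overline{\kappa_j(ht)}\,\hat\phi_a(t)\,dt .$$
The estimator $\hat g_h$ of degree $N$ is the component $\theta_0$ of the solution to $\sum_{l=0}^N\hat M_{1,j+l}\theta_l=\hat M_{y,j}$, $j=0,\dots,N$.

Either estimator is set to zero when it is undefined.

# 3 Asymptotic Properties

We first bound the stochastic error under general conditions. We then introduce smoothness classes, derive rates, and prove lower bounds. The symbol $\preceq$ denotes inequality up to a constant, and $\asymp$ denotes $\preceq$ in both directions. Constants and $O_p$ statements are uniform over distributions satisfying the assumptions with given parameters.

## 3.1 An Expansion without Linearization

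Write $\delta_a=\hat m_a-m_a$, $\eta(t)=\int_0^t(\hat q-q)$, and
$$\Omega_n=\Big\{\sup_{0\le t\le n}(|\delta_w|+|\delta_{wx}|)\le\ell_n/4\Big\}.$$
Suppose that $\bar\phi=|\phi_1|+|\phi_y|+|\phi_w|$ is integrable. For $a=c_0+c_1y$, define
$$H_a(t)=\int_t^\infty\phi_a,\qquad \sigma_a^2(T)=\frac1n\int_0^T\Big(|H_a|^2v+\frac{\bar\phi^2}{|m_w|^2}\Big).$$

**Lemma 1** *Under Assumptions 1 and 2, $P(\Omega_n)\to1$. Suppose that $\bar\phi$ is integrable and $|c_0|,|c_1|\preceq1$, and let the nonrandom $T\le n$ satisfy*
$$V(T)\preceq n,\qquad \min_{[0,T]}|m_w|\ge\ell_n/2. \tag{1}$$
*Then, on $\Omega_n$ and for $0\le t\le T$,*
$$\phi_w(0)\int_0^t\hat\phi_a=H_a(0)-e^{\eta(t)}H_a(t)+R_a(t), \tag{2}$$
*where*
$$\sup_{[0,T]}|R_a|=O_p(\sigma_a(T)),\qquad \sup_{[0,T]}|\eta|=O_p(1),\qquad E[1_{\Omega_n}|\eta(t)|]\preceq\sqrt{V(t)/n}.$$

The tail integral $H_a$ enters with its cancellations intact. This is what lets local smoothness of $g$ reduce the stochastic error as well as the bias.

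## 3.2 Regularity Conditions

An *envelope* is a function $(1+|t|)^{-b}\exp(-\alpha|t|^\rho)$, where either $\alpha=\rho=0$ or $\alpha,\rho>0$. Fix $r\ge0$ and two envelopes
$$\Phi(t)=(1+|t|)^{-s}e^{-\alpha_\phi|t|^{\rho_\phi}},\qquad \Lambda(t)=(1+|t|)^{-\mu}e^{-\alpha_m|t|^{\rho_m}},$$
with $\Phi$ integrable and $\Lambda\preceq\Phi$.

**Assumption 3** $f(0)\ge1/L$ and, for all $t$,
$$\bar\phi(t)\le L\Phi(t),\qquad |m_w(t)|\ge\Lambda(t)/L,\qquad |q(t)|\le L(1+|t|)^r.$$

For the basic choice these correspond to Schennach's Assumptions 7 and 8, with $(s,\mu,r)=(-\gamma_\phi,-\gamma_m,\gamma_r)$ in her notation. When $\rho_\phi=0$, so that $s>1$, we add a local smoothness parameter $\beta\ge s-1$ and put $N=\lceil\beta\rceil-1$.

**Assumption 4** If $\rho_\phi=0$ and $\beta>s-1$, then on $[-1/L,1/L]$ the functions $g,\dots,g^{(N)}$ are bounded by $L$ and $|g^{(N)}(u)-g^{(N)}(u')|\le L|u-u'|^{\beta-N}$.

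The value $\beta=s-1$ imposes nothing and gives Schennach's smoothness class. Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–4.

## 3.3 Rate of Convergence in Probability

The next lemma converts Assumption 4 into a bound on $H:=H_{y-g(0)}$.

**Lemma 2** *Let Assumptions 1–4 hold with $\rho_\phi=0$. Put $\gamma=\min\{\beta,s\}$ and $W=|H|+\Phi$. Then $W$ is bounded and, for each sufficiently large $\nu<\infty$,*
$$\|W\|_{L^\nu[T,\infty)}+\sup_{t\ge T}W(t)\preceq T^{1/\nu-\gamma},\qquad T\ge1 .$$
*The same holds for $|H_1|+\Phi$ with $s-1$ in place of $\gamma$.*

Let $t_n=(\ln n/(2\alpha_m))^{1/\rho_m}$ and
$$d=2\mu+2r+1+2(\beta-s)_+ .$$
We number the cases as Schennach does and define the rate $\varepsilon_n$ as follows.

| Case | Regime | $\varepsilon_n$ |
|---|---|---|
| 1 | $\rho_m>\rho_\phi>0$ | $t_n^{1-s-\rho_\phi}\exp(-\alpha_\phi t_n^{\rho_\phi})$ |
| 2 | $\rho_m>\rho_\phi=0$ | $(\ln n)^{-\beta/\rho_m}$ |
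| 3 | $\rho_m=\rho_\phi>0$ | $n^{-\alpha_\phi/(2\alpha_m)}$ |
| 4 | $\rho_m=\rho_\phi=0$ | $n^{-\beta/d}$ |

**Theorem 2** *The following hold uniformly over $\mathcal P$.*

*(i) $\hat g-g(0)=O_p(\varepsilon_n)$ in Case 1, in Case 2 with $\beta=s-1$, and in Case 4 with $s-1\le\beta\le s$. In Case 3, $\hat g-g(0)=O_p(\varepsilon_n(\ln n)^C)$ for some $C$.*

*(ii) In Cases 2 and 4 with $\beta>s-1$, the estimator of degree $N$ satisfies $\hat g_h-g(0)=O_p(\varepsilon_n)$. The bandwidth is $h=(\ln n/(4\alpha_m))^{-1/\rho_m}$ in Case 2 and $h=n^{-1/d}$ in Case 4.*

In Case 4, Schennach's Theorem 2 gives $n^{-(s-1)/(2\mu+2r+2)}$. On the same smoothness class, part (i) gives $n^{-(s-1)/(2\mu+2r+1)}$. The same estimator reaches $n^{-s/(2\mu+2r+1)}$ wherever $g$ is locally of Hölder order $s$. In Cases 1 and 3, the arbitrary $\epsilon$ in her exponents is removed.

The estimator $\hat g$ uses none of the smoothness parameters. In Case 4 it therefore adapts over $s-1\le\beta\le s$ without the logarithmic penalty familiar from Lepskii (1990).

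## 3.4 Lower Bounds

We now take $w=1$ and $\tau=0$, so that $m_w=\phi_1\psi$. The bounds hold even when the decay of each factor is prescribed.

Call an integrable envelope $A$ *admissible* if $A\preceq\Phi$, its exponent $\rho$ is at most $r+1$, and $B=\Lambda/A$ tends to zero at infinity. In Cases 1 and 3 we also require $B$ to decay faster than every power. Let $\mathcal P_A$ be the subset of $\mathcal P$ on which
$$A/L\le|\phi_1|\le LA,\qquad B/L\le|\psi|\le LB .$$

**Theorem 3** *Let $w=1$ and $\tau=0$, let $A$ be admissible, and let $L$ be large enough. In Case 4, suppose that $r=0$. Then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{P\in\mathcal P_A}P\big(|\tilde g-g(0)|\ge c\,\varepsilon_n\big)>0,$$
*where the infimum is over all estimators. In Case 3, $\varepsilon_n$ is replaced by $\varepsilon_n(\ln n)^{-C}$ for some $C$.*

The choice $A=\Phi$ is always admissible in Case 2. It is admissible in Case 4 if $\mu>s$, in Case 1 if $r\ge\rho_\phi-1$, and in Case 3 if $r\ge\rho_\phi-1$ and $\alpha_m>\alpha_\phi$. Under these conditions, with $r=0$ in Case 4, Theorems 2 and 3 give the minimax rate over $\mathcal P$, up to logarithms in Case 3.

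Unconditional second moments would not suffice for the improvement in Case 4.

**Proposition 1** *In the setting of Theorem 3, consider Case 4 with $\beta=s-1$. If Assumption 2 is replaced by $E[x^2+y^2+z^2]\le L$, the lower bound holds at Schennach's rate $n^{-(s-1)/(2\mu+2)}$.*

# 4 Examples

**The cost of an unknown error distribution.** In Case 4 with the basic choice and $r=0$, let $|\phi_1|\asymp(1+|t|)^{-s_f}$ and $|\psi|\asymp(1+|t|)^{-s_e}$, where $s_f\ge s$ and $s_e>0$. The minimax rate is $n^{-\beta/d}$, with
$$d=(2\beta+2s_e+1)+2\big(s_f-\min\{\beta,s\}\big).$$
The first term is the Fan–Truong denominator. Their rate is thus attainable on this class if and only if $s_f=s\le\beta$.

The formula also shows that distant features of $g$ matter. Take $s_f=\beta=4$ and $s_e=2$. The rate is $n^{-4/13}$ when $s=4$. It falls to $n^{-4/17}$ when $s=2$, a value that permits kinks in $g$ away from the point of interest.

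**Laplace design and errors.** Schennach's fourth simulation design has Laplace $x^*$, $\Delta x$ and $\Delta z$, with $g(u)=\max\{-1,\min\{u,1\}\}$. Here $s=2$, $\mu=4$ and $r=0$, and her Theorem 2 yields $n^{-1/10}$. (The entry $n^{-1/4}$ in her Table 2 does not follow from that theorem, and by Theorem 3 it cannot hold uniformly over the class.)

The estimator $\hat g$ attains $n^{-1/9}$ at the two kinks and $n^{-2/9}$ at every other point. At those other points, including the cusp of $f$, the estimator $\hat g_h$ attains $n^{-\beta/(2\beta+5)}$ for any chosen $\beta\ge2$.

**Normal design and Laplace errors.** Her third design has the same $g$, standard normal $x^*$, normal $\Delta y$, and Laplace errors of variance $1/4$, all independent. Apply Theorem 3 with $A=e^{-t^2/2}$, $B=(1+|t|)^{-2}$, $r=1$, $s=2$ and $\beta=1$. It shows that, under her Assumption 1, her rate $(\ln n)^{-1/2}$ is optimal over the class with these orders of decay.

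This design also satisfies $E[\Delta x\Delta y|x^*,\Delta z]=0$, so we may take $w=c+y$ and $\tau=1/2$. Assumption 2 holds because the Laplace density decays like $e^{-\sqrt8|u|}$ and $3\tau<\sqrt8$. Put $\zeta=\tau+it$. Then $\phi_1=e^{\zeta^2/2}$ and $\psi=(1-\zeta^2/8)^{-1}$. Two integrations by parts give
$$\phi_y(t)=-\zeta^{-2}\big(2f(1)\sinh\zeta+o(1)\big),\qquad \phi_y'(t)=O(t^{-2}),$$
and $|\sinh\zeta|\ge\sinh(1/2)$.

The analytic function $\phi_y/\phi_1$ is not real at large odd multiples of $\pi$, so it is real at only countably many real $t$. Hence $\phi_w=c\phi_1+\phi_y$ has no real zero for all but countably many $c$. For such $c$, Assumption 3 holds with $s=2$, $\mu=4$, $r=0$ and no exponential factors. Translating the point of evaluation preserves this. Theorem 2 then gives $n^{-1/9}$ at the kinks and $n^{-2/9}$ elsewhere. The estimator uses neither the symmetry of the errors nor the equality of their distributions.

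# 5 Conclusion

In the ordinarily smooth regime, with a bounded logarithmic derivative and a conditional moment bound, we have found the pointwise minimax rate for Schennach's model. It depends on the local smoothness of $g$, the global smoothness of $f$ and $gf$, and the decay of an observable characteristic function.

Some questions remain. Our bounds do not match in Case 4 when $r>0$, and they differ by logarithms in Case 3. We have no lower bound for general $(w,\tau)$. The estimator $\hat g_h$ requires the smoothness parameters, and we have not studied limit distributions or finite-sample performance.

# A Proofs

**Proof of Theorem 1.** Condition on $(x^*,\Delta z)$ and use the independence of these two variables. This gives $m_a=\phi_a\psi$ for $a=1,y,w$, and
$$m_{wx}=E\big[x^*E[w|x^*]e^{(\tau+it)x^*}\big]\psi=-i\phi_w'\psi .$$
Assumption 2 and Jensen's inequality provide the integrability needed to differentiate. Thus $q=\phi_w'/\phi_w$ and $\exp\int_0^tq=\phi_w(t)/\phi_w(0)$ on any interval containing zero where $m_w\ne0$. The first claim follows. The second follows from the inversion formula $\operatorname{Re}\int_0^\infty\phi_a=\pi F_a(0)$. ∎

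We use two published inequalities. The first is that of Rosenthal (1970), for independent variables $\xi_i$:

- if they are centered and $p\ge2$, then $E|\sum\xi_i|^p\preceq(\sum E|\xi_i|^2)^{p/2}+\sum E|\xi_i|^p$;
- if they are nonnegative and $b\ge1$, then $E(\sum\xi_i)^b\preceq(\sum E\xi_i)^b+\sum E\xi_i^b$.

The second is a case of Theorem 1 of Lacey & Thiele (1999). For Schwartz functions $k_1,k_2$,
$$\int\Big|\,\mathrm{p.v.}\!\int k_1(z-u)k_2(z+u)\frac{du}u\Big|\,dz\preceq\|k_1\|_2\|k_2\|_2. \tag{3}$$
For a random variable, $\|\cdot\|_p$ denotes its $L^p$ norm.

**Lemma 3** *Let Assumption 2 hold, let $a,a_1,a_2\in\{1,y,w,wx\}$, and let $b,b_1,b_2\in L^2[0,n]$ be nonrandom. Then*

*(a) $\|\delta_a(t)\|_p\preceq n^{-1/2}$ and $E\sup_{[0,n]}|\delta_a|\preceq\sqrt{\ln n/n}$;*

*(b) $\|\int b\,\delta_a\|_p\preceq n^{-1/2}\|b\|_2$;*

*(c) $\big\|\iint_{u<t}b_1(u)\delta_{a_1}(u)\,b_2(t)\delta_{a_2}(t)\,du\,dt\big\|_{p/2}\preceq n^{-1}\|b_1\|_2\|b_2\|_2$.*

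**Proof.** (a) The first bound is Rosenthal's inequality. For the second, use a grid of mesh $1/n$. The Lipschitz constant of $\delta_a$ has mean at most $2L$, so discretization costs $O(1/n)$. Symmetrization and Hoeffding's maximal inequality bound the expected maximum over the $n^2+1$ grid points by a multiple of $n^{-1}\sqrt{\ln n}\,E(\sum U_i^2)^{1/2}$.

(b) Let $\|b\|_2=1$. The integral is the centered sample mean of $\xi=ae^{\tau z}\mathcal Fb(z)$. Assumption 2 and Plancherel's identity give $E|\xi|^2\preceq1$. Since $|\mathcal Fb|\le\sqrt n$, they also give $E|\xi|^p\preceq n^{p/2-1}$. Now apply Rosenthal's inequality.

(c) Let $\|b_1\|_2=\|b_2\|_2=1$, and define
$$\mathcal B(z,z')=\iint_{u<t}b_1(u)b_2(t)e^{i(uz+tz')}du\,dt .$$
Then $|\mathcal B|\le n$, and $\|\mathcal B\|_{L^2(\mathbb R^2)}\le2\pi$ by Plancherel's identity.

We have $1\{u<t\}=(1+\operatorname{sgn}(t-u))/2$ almost everywhere and $\mathrm{p.v.}\int e^{i(t-u)\lambda}d\lambda/\lambda=i\pi\operatorname{sgn}(t-u)$. So $\mathcal B(z,z)$ is a linear combination of the product $\mathcal Fb_1\,\mathcal Fb_2$ and the transform in (3) with $k_j=\mathcal Fb_j$. Hence
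$$\int|\mathcal B(z,z)|\,dz\preceq1 .$$
This holds first for smooth compactly supported $b_j$, and then in general by approximation and Fatou's lemma.

Denote the observations by $O_i$, and set $\Psi(O_i,O_j)=a_{1i}a_{2j}e^{\tau(z_i+z_j)}\mathcal B(z_i,z_j)$. The double integral in (c) equals $n^{-2}\sum_{i,j}\Psi^\circ(O_i,O_j)$, where
$$\Psi^\circ(o,o')=\Psi(o,o')-E\Psi(O_1,o')-E\Psi(o,O_2)+E\Psi(O_1,O_2).$$
Assumption 2 gives $E|\Psi(O_1,O_2)|^2\preceq1$. Off-diagonal terms from different unordered pairs are orthogonal, so the off-diagonal sum has $L^2$ norm $O(n)$. On the diagonal, the three centering terms also sum to $O(n)$ in $L^2$.

It remains to treat $\xi_i=|\Psi(O_i,O_i)|\le U_i^2|\mathcal B(z_i,z_i)|$. The bounds on $\mathcal B$ give $E\xi_i\preceq1$ and $E\xi_i^{p/2}\preceq n^{p/2-1}$. Rosenthal's inequality then gives $\|\sum\xi_i\|_{p/2}\preceq n$. ∎

Put
$$\varrho=\frac{\delta_w}{m_w},\qquad D=\frac{i\delta_{wx}-q\delta_w}{m_w}.$$
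Lemma 3(a) gives $\|\varrho(t)\|_p+\|D(t)\|_p\preceq\sqrt{v(t)/n}$. Under (1), on $\Omega_n$ and on $[0,T]$,
$$|\varrho|\le\tfrac12,\qquad \eta'=\frac D{1+\varrho},\qquad |\eta'-D|\le2|D\varrho|. \tag{4}$$

**Lemma 4** *Let Assumption 2 and (1) hold, with $T\le n$ nonrandom. Then $\sup_{[0,T]}|\eta|=O_p(1)$. For $a\in\{1,y,w,wx\}$ and nonrandom $b\in L^2[0,T]$,*
$$\sup_{t\le T}\Big|\int_0^te^\eta b\,\delta_a\Big|=O_p(n^{-1/2}\|b\|_2),$$
*with constants that do not depend on $b$.*

**Proof.** Normalize so that $\|b\|_2^2=n$. The measure $(v+|b|^2)\,dt/n$ on $[0,T]$ has a positive density and bounded mass. Let $\mathcal D_l$ be the partition of $[0,T]$ into $2^l$ intervals of equal mass. For an interval $I$ with left endpoint $t_I$, define
$$X_I=\int_ID,\quad Y_I=\int_Ib\,\delta_a,\quad Z_I=\int_I\Big(\int_{t_I}^tD\Big)b(t)\delta_a(t)\,dt,\quad Q_I=\int_I|D\varrho|,$$
and $\Theta_I=|X_I|+|Y_I|+|Z_I|^{1/2}+Q_I^{1/2}$.

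Lemma 3 and Minkowski's inequality give $\|\Theta_I\|_p\preceq2^{-l/2}$ for $I\in\mathcal D_l$. With $\epsilon=(p-2)/4$, the variable
$$\Sigma=\sum_{l\ge0}2^{\epsilon l}\sum_{I\in\mathcal D_l}\Theta_I^p$$
therefore has bounded mean. Also $P(\Omega_n)\to1$ by Lemma 3(a). It thus suffices to bound both suprema by a constant $C_M$ on the event $\Omega_n\cap\{\Sigma\le M\}$. On this event, since $p\le3$,
$$\sum_l\max_{I\in\mathcal D_l}\Theta_I\le C_M,\qquad \sum_l\sum_{I\in\mathcal D_l}\Theta_I^3\le C_M. \tag{5}$$

By (4), the increment $\eta_I$ of $\eta$ over $I$ satisfies $|\eta_I-X_I|\le2\Theta_I^2$. If $t$ is a partition point, then $[0,t]$ is a finite union of partition intervals, with at most one from each level. So (5) and continuity give $\sup|\eta|\le C_M$.

Let $\Xi_I=e^{\eta(t_I)}(Y_I+Z_I)$. If $I$ has left and right children $I_1$ and $I_2$, then $Z_I=Z_{I_1}+Z_{I_2}+X_{I_1}Y_{I_2}$. Therefore
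$$\Xi_{I_1}+\Xi_{I_2}-\Xi_I=e^{\eta(t_I)}\big[(e^{\eta_{I_1}}-1-X_{I_1})Y_{I_2}+(e^{\eta_{I_1}}-1)Z_{I_2}\big],$$
which has modulus at most $C_M(\Theta_{I_1}^3+\Theta_{I_2}^3)$.

Under repeated subdivision of $I$, the sums of $\Xi$ converge to $\int_Ie^\eta b\,\delta_a$. This is because $\eta$ and $\int_0^tD$ are continuous and $b\,\delta_a$ is integrable. Decomposing $[0,t]$ as above and telescoping, we obtain
$$\Big|\int_0^te^\eta b\,\delta_a\Big|\le C_M\sum_l\max_{I\in\mathcal D_l}\Theta_I+C_M\sum_l\sum_{I\in\mathcal D_l}\Theta_I^3 .$$
The result follows from (5) and continuity in $t$. ∎

**Proof of Lemma 1.** The claims about $\Omega_n$ and $\sup|\eta|$ were just shown. By (4) and Lemma 3(b),
$$E[1_{\Omega_n}|\eta(t)|]\preceq\sqrt{V(t)/n}+V(t)/n\preceq\sqrt{V(t)/n}.$$
Let $D_a=(\phi_w\delta_a-\phi_a\delta_w)/m_w$. The identities in Theorem 1 give
$$\phi_w(0)\hat\phi_a=e^\eta\Big(\phi_a+\frac{D_a}{1+\varrho}\Big).$$
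Integrating $e^\eta\phi_a=-e^\eta H_a'$ by parts yields (2), with
$$R_a(t)=\int_0^te^\eta(D_a+H_aD)-\int_0^te^\eta(D_a+H_aD)\frac{\varrho}{1+\varrho}.$$
By Lemma 4, the first integral is $O_p(\sigma_a(T))$ uniformly in $t$. The second is at most $2e^{\sup|\eta|}\int_0^T|D_a+H_aD|\,|\varrho|$. By the Cauchy–Schwarz inequality, this last integral has mean $\preceq\sigma_a(T)\sqrt{V(T)/n}\preceq\sigma_a(T)$. ∎

**Proof of Lemma 2.** Assumption 3 bounds $F_1$, $F_y$ and $g(0)$. It also gives $|H|+|H_1|\preceq(1+t)^{1-s}$ for $t\ge0$. This proves boundedness, the claim for $H_1$, and the case $\beta=s-1$.

Let $\beta>s-1$ and $G=(g-g(0))F_1$. Then $G(u)/u$ is integrable. We have $H=i\mathcal F[G/u]$, since both sides have the same derivative and vanish at $+\infty$. Choose a smooth $\chi$ supported in $(-1/L,1/L)$ and equal to one near zero. With $g^\circ=\chi\cdot(g-g(0))$ and $J=\mathcal F[g^\circ/u]$,
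$$2\pi\mathcal F[G/u]=J*\phi_1+\mathcal F[(1-\chi)/u]*\mathcal FG. \tag{6}$$

The function $(1-\chi)/u$ is square integrable, and all its derivatives of positive order are integrable. Its transform is therefore integrable against $(1+|t|)^s$. Since $|\mathcal FG|\preceq\Phi$, the second term of (6) is $O(\Phi)$.

To bound $J$, take a Schwartz kernel whose transform is supported in $[-1,1]$ and equals one near zero. Let $g_T$ be $g^\circ$ smoothed by this kernel at bandwidth $1/T$. Assumption 4 gives $\|g^\circ-g_T\|_\infty\preceq T^{-\beta}$. For $k_T=g_{2T}-g_T$, Bernstein's inequality gives $\|k_T'\|_\infty\preceq T^{1-\beta}$. Hence
$$\Big|\frac{k_T(u)-k_T(0)}u\Big|\preceq T^{-\beta}\min\{T,|u|^{-1}\}.$$
This function has $L^{\nu/(\nu-1)}$ norm $\preceq T^{1/\nu-\beta}$. Because $g^\circ(0)=0$,
$$\frac{g^\circ(u)}u=\int_0^1g_T'(\lambda u)\,d\lambda+\sum_{j\ge0}\frac{k_{2^jT}(u)-k_{2^jT}(0)}u .$$
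The transform of the first term vanishes outside $[-T,T]$. For $\nu>\max\{2,1/\beta\}$, the Hausdorff–Young inequality therefore gives
$$\|J\|_{L^\nu(|t|>T)}\preceq T^{1/\nu-\beta}.$$

As $J$ is bounded, Hölder's inequality on dyadic intervals now gives
$$\|J\|_{L^1[-T,T]}\preceq\sum_{1\le2^j\le T}2^{j(1-\beta)}\preceq T^{s-\gamma}.$$
The last step uses $s>1$: the sum is bounded if $\beta\ge s$, and is $\preceq T^{s-\beta}$ otherwise. Split $J$ at $|t|=T$ and apply Young's inequality to obtain
$$\|J*\phi_1\|_{L^\nu(|t|\ge2T)}\preceq T^{1/\nu-\beta}\|\phi_1\|_1+T^{s-\gamma}\|\phi_1\|_{L^\nu(|t|\ge T)}\preceq T^{1/\nu-\gamma}.$$
This proves the $L^\nu$ bound. The supremum bound follows from $|H(t)|\le\|H\|_{L^\nu[t,t+1]}+\sup_{[t,t+1]}|H'|$ and $|H'|\preceq\Phi$. ∎

**Proof of Theorem 2.** Multiplying every $\hat\phi_a$ by the real constant $\phi_w(0)$ changes neither estimator, and we do so throughout.

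In Case 4 we have $v\preceq(1+t)^{2\mu+2r}$ and $\gamma\le s\le\mu$. Summing Lemma 2 over dyadic intervals gives, for $T\ge1$ and large $\nu$,
$$\int_0^TW^2(1+t)^{2\mu+2r}dt\preceq T^{2\mu+2r+1-2\gamma},\qquad \int_T^\infty W^\nu v\preceq T^{2\mu+2r+1-\nu\gamma}. \tag{7}$$
The same bounds hold for $|H_1|+\Phi$ with $s-1$ in place of $\gamma$.

*Part (i).* Let $T_n$ be the largest $T\le n$ with $V(T)\le36n$ and $\min_{[0,T]}|m_w|\ge\ell_n/2$. Let $S_n=\min\{n,\inf\{t\ge0:|m_w(t)|\le2\ell_n\}\}$. We work on $\Omega_n$ with $n$ large, so that $\hat S\ge S_n>0$.

On $[0,\hat S]$ we have $|m_w|\ge\ell_n/2$, and hence $|\delta_w|+|\delta_{wx}|\le|m_w|/2$. Since $v=(|m_w|^2+|m_{wx}|^2)/|m_w|^4$, it follows that $v/36\le\hat v\le36v$ there.

Consequently $-d\hat\kappa$ is a probability measure on $[0,T_n]$. It consists of a density bounded by $36v/n$ and possibly an atom at $\hat S$. Integrate (2) against this measure, and note that $\int_0^{T_n}|H_a|v/n\le6\sigma_a(T_n)$. We obtain
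$$\int_0^{\hat S}\hat\kappa\,\hat\phi_a=H_a(0)+O_p(\mathcal E_a),\qquad \mathcal E_a=\sigma_a(T_n)+\sup_{t\ge S_n}|H_a(t)| .$$
Now $\operatorname{Re}H(0)=0$ and $\operatorname{Re}H_1(0)=\pi f(0)\ge\pi/L$. Thus $\hat g-g(0)=O_p(\mathcal E_{y-g(0)})$ as soon as $\mathcal E_1\to0$.

**Case 4.** Here $\gamma=\beta$ and $d=2\mu+2r+1$. Put $T=n^{1/d}$. Hölder's inequality and (7) give
$$\sigma_{y-g(0)}^2(T_n)\preceq\frac1n\int_0^TW^2v+\Big(\frac{V(T_n)}n\Big)^{1-2/\nu}\Big(\frac1n\int_T^\infty W^\nu v\Big)^{2/\nu}\preceq T^{-2\beta}.$$
Also $S_n\succeq\ell_n^{-1/\mu}$ and $2\mu<d$. Lemma 2 with $\nu$ large therefore gives $\sup_{t\ge S_n}|H|=o(T^{-\beta})$. The same argument gives $\mathcal E_1\preceq T^{1-s}\to0$.

**Cases 1–3.** For both choices of $a$,
$$|H_a(t)|\preceq\bar\Phi(t):=\int_t^\infty\Phi,\qquad\text{and}\qquad \bar\Phi(t)\asymp t^{1-\rho_\phi}\Phi(t)\ \text{ for } t\ge1 .$$
For a large constant $C_0$, define $T_\pm$ by
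$$\alpha_mT_\pm^{\rho_m}=\tfrac12\ln n\pm C_0\ln\ln n. \tag{8}$$
Then $S_n\ge T_-$ for large $n$.

The function $\alpha_mt^{\rho_m}-\alpha_\phi t^{\rho_\phi}$ is eventually nondecreasing. So the contribution of $[0,T_-]$ to $\sigma_a^2(T_n)$ is $\preceq T_-^{C}(\ln n)^{-2C_0}\bar\Phi(T_-)^2$, with $C$ independent of $C_0$. This is $O(\bar\Phi(T_-)^2)$ when $C_0$ is large.

If $T_n>T_-$, the definition of $T_n$ bounds the remaining contribution by a multiple of
$$\bar\Phi(T_-)^2+(\ln n)^{-2}\Phi(T_-)\bar\Phi(T_-)\preceq\bar\Phi(T_-)^2,$$
where we used $T_-^{\rho_\phi}\preceq\ln n$. Hence $\mathcal E_a\preceq\bar\Phi(T_-)$.

In Cases 1 and 2, $T_\pm/t_n\to1$ and $T_\pm^{\rho_\phi}-t_n^{\rho_\phi}\to0$. So $\bar\Phi(T_\pm)\asymp\varepsilon_n$, with $\beta=s-1$ in Case 2. In Case 3, $\bar\Phi(T_\pm)$ is of order $\varepsilon_n$ times a power of $\ln n$.

*Part (ii).* Put $T=1/h$. Assumption 3 shows that (1) holds for large $n$. By Parseval's identity, the population version of $\hat M_{a,j}$ is $M_{a,j}=\int u^jK(u)F_a(hu)\,du$, with $F_a$ extended linearly in $a$. By (2),
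$$\int_0^t(\hat\phi_a-\phi_a)=R_a(t)-(e^{\eta(t)}-1)H_a(t).$$
Integrate by parts against $\overline{\kappa_j(ht)}$, which vanishes at $t=T$. Lemma 1 and the bound $|e^\eta-1|\le|\eta|e^{|\eta|}$ give
$$\hat M_{a,j}-M_{a,j}=O_p\Big(\sigma_a(T)+\frac1T\int_0^T|H_a|\sqrt{V/n}\Big). \tag{9}$$

In Case 2, $v\le n^{1/2}(\ln n)^C$ on $[0,T]$, so (9) is $O_p(n^{-1/5})$. In Case 4, $V(t)\preceq T(1+t)^{2\mu+2r}$ on $[0,T]$. By (7) and the Cauchy–Schwarz inequality, the order in (9) is then
$$n^{-1/2}T^{\mu+r+1/2-\gamma}=h^\beta\quad\text{for }a=y-g(0),\qquad h^{\max\{\beta,s\}-1}\quad\text{for }a=1 .$$
In both cases, therefore, (9) is $O_p(h^\beta)$ for $a=y-g(0)$. For $a=1$ it is both $o_p(1)$ and $O_p(h^{\beta-1})$.

Let $g_N$ be the Taylor polynomial of $g$ at zero of degree $N$, and let $\theta_l^0=h^lg^{(l)}(0)/l!$. Assumption 4 and the boundedness of $F_1$ and $F_y$ give $|F_y-g_NF_1|\preceq|u|^\beta$ on $\mathbb R$. Hence
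$$M_{y,j}-\sum_l\theta_l^0M_{1,j+l}=O(h^\beta).$$
Since $\theta_0^0=g(0)$ and $\theta_l^0=O(h)$ for $l\ge1$, the same expression with $\hat M$ in place of $M$ is $O_p(h^\beta)$.

Finally, Assumption 3 makes the functions $F_1$ equicontinuous. So $(\hat M_{1,j+l})_{j,l}$ converges in probability, uniformly over $\mathcal P$, to $f(0)(\int u^{j+l}K)_{j,l}$. This matrix is positive definite with a uniformly bounded inverse. Thus $\hat g_h-g(0)=O_p(h^\beta)$. ∎

**Proof of Theorem 3.** We attach one convolution factor either to the error or to the regressor. Offsetting a change in the noise by a change in the signal goes back at least to Neumann (1997). Here the joint law with $x$ and $y$ must be controlled as well.

*Step 1: Base densities.* Write $\operatorname{sinc}u=\sin u/u$. Let $k_0$ be the density of the difference of two independent draws from the density proportional to $\operatorname{sinc}^6(u/6)+\operatorname{sinc}^6((u-1)/6)$. Then $k_0$ is smooth and $k_0\asymp(1+|u|)^{-6}$. Its transform is nonnegative and supported in $[-1,1]$.

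For $Q\in\{A,B\}$, define $Q^\circ$ as follows.

- If $Q=(1+|t|)^{-b}$, let $Q^\circ=(1+t^2)^{-b/2}$. This is the characteristic function of the difference of two independent Gamma$(b/2)$ variables. The corresponding density is smooth away from zero and has exponential tails. If $b<1$, it is $\succeq|u|^{b-1}$ on $0<|u|\le1$.
- Otherwise, $Q$ and its derivatives decay faster than every power. Let $Q^\circ$ be a positive even Schwartz function with $Q^\circ(0)=1$ that equals $Q$ for $|t|\ge1$.

For small $c_1>0$, the function $f_Q=(1-c_1)k_0+c_1\mathcal F^{-1}Q^\circ$ is a density with $f_Q\ge k_0/2$ and $\mathcal Ff_Q\asymp Q$. Put $f(u)=f_A(u-4)$ and $f_\Delta=f_B$. Then $f\asymp(1+|u|)^{-6}$, $f$ is smooth on $[-1,1]$, and $|(\mathcal Ff)'/\mathcal Ff|\preceq(1+|t|)^r$.

*Step 2: Perturbations.* Fix a nonzero smooth $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. For large $T$, let $\chi_T(t)=\chi((|t|-T)/T^{1-\rho_\phi})$. For a small constant $\epsilon>0$, define real functions $G$ and $k$ by
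$$\mathcal FG=\lambda_1\chi_Te^{iu_0t},\qquad \mathcal Fk=\epsilon\lambda_2\chi_Te^{-iu_0t},$$
with the following parameters.

| | Situation | $u_0$ | $\lambda_1$ | $\lambda_2$ |
|---|---|---|---|---|
| I | Cases 1 and 3 | $0$ | $\Phi(T)$ | $1$ |
| II | Case 2, or Case 4 with $\beta\le s$ | $0$ | $T^{-\beta-1}$ | $1$ |
| III | Case 4 with $\beta>s$ | $2$ | $T^{-s}$ | $T^{s-\beta-1}$ |

In situation III, convolution with $k$ copies a rough feature located at $2$ onto the origin. Consider the two structures
$$\begin{aligned}
f_0&=f, & f_{\Delta,0}&=f_\Delta+f_\Delta*k, & g_0&=G/f_0,\\
f_1&=f+f*k, & f_{\Delta,1}&=f_\Delta, & g_1&=(G+G*k)/f_1 .
\end{aligned}$$

We use the following consequence of integration by parts. Suppose that $\omega$ is supported in $T\le|t|\le2T$ and $|\omega^{(j)}|\preceq\lambda T^{-j}$ for each $j$. Then, for all $j$ and $l$,
$$|(\mathcal F^{-1}\omega)^{(l)}(u)|\preceq\lambda T^{1+l}(1+T|u|)^{-j}. \tag{10}$$
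A factor $e^{iut}$ in the transform only translates this bound. When a transform below contains a factor decaying faster than every power, (10) applies with $\lambda$ equal to any negative power of $T$. In all other instances $\rho_\phi=0$.

By (10) and the integrability of $A$ and $\Phi$,
$$|f*k|+|G|+|G*k|=o(1)f\quad\text{uniformly.}$$
Moreover, $f*k$ and each of its derivatives tend to zero on $[-1,1]$, because $f*k$ is centered at $4-u_0\ge2$.

Next, $|f_\Delta*k|\le f_\Delta/2$ for small $\epsilon$ and large $T$. This is immediate if $B$ decays faster than every power. If $B=(1+|t|)^{-b}$, then
$$|f_\Delta*k(u)|\preceq\epsilon\lambda_2T^{1-b}(1+T|u+u_0|)^{-6}.$$
In situation III, or if $b\ge1$, this is $\preceq\epsilon k_0$. In situation II with $b<1$, it is $\preceq\epsilon|u|^{b-1}$ for $|u|\le1$ and $\preceq\epsilon|u|^{-6}$ otherwise.

Since $\int k=0$, all the $f_j$ and $f_{\Delta,j}$ are densities. Also $|g_j|\le1$ for large $T$. We have $|\mathcal Fk|\le\epsilon$, $|(\mathcal Fk)'|\preceq T^r$ and $|\mathcal FG|\preceq\Phi$. So Assumption 3 and the bounds defining $\mathcal P_A$ hold for both structures when $L$ is large.

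In situations II and III, $\lambda_1\lambda_2=T^{-\beta-1}$. By (10), the $l$-th derivatives of $G$ and $G*k$ are $O(T^{l-\beta})$ on $[-1,1]$. Interpolating between $l=N$ and $l=N+1$ gives Assumption 4.

Finally, $G*k(0)\asymp\lambda_1\lambda_2T^{1-\rho_\phi}$, and $|G(0)|$ is at most of this order. As $f*k(0)\to0$,
$$g_1(0)-g_0(0)\asymp\begin{cases}\bar\Phi(T)&\text{in situation I,}\\ T^{-\beta}&\text{in situations II and III.}\end{cases} \tag{11}$$

*Step 3: The remaining disturbances.* Both structures give the same density $f_z=f_j*f_{\Delta,j}$, and $(1+|z|)^{-6}\preceq f_z\preceq1$. They also give the same $\bar g(z)=E[g_j(x^*)|z]$, because $(g_0f_0)*f_{\Delta,0}=(g_1f_1)*f_{\Delta,1}$.

Let $\bar x_j(z)$ be the conditional mean of $x^*$ given $z$ in structure $j$, and put $\Gamma=f_z\cdot(\bar x_1-\bar x_0)$. Since $\mathcal F[f_z\bar x_j]=-i(\mathcal Ff_j)'\mathcal Ff_{\Delta,j}$,
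$$\mathcal F\Gamma=-i\,\mathcal Ff\;\mathcal Ff_\Delta\,(\mathcal Fk)'. \tag{12}$$

Define $P_j$ as follows. Draw $x^*$ and $\Delta z$ independently from $f_j$ and $f_{\Delta,j}$. Given these, draw $x'$ from the conditional law of the regressor given $z$ in the *other* structure. Draw an independent standard normal $\xi$, and set
$$\Delta x=x'-\bar x_{1-j}(z)+\xi,\qquad \Delta y=g_{1-j}(x')-\bar g(z).$$

Assumption 1 holds by construction. For Assumption 2, note that $|y|\le3$, that $E|x^*|^3$ and $Ez^2$ are bounded, and that in either structure
$$E[|x^*|^3\mid z]\,f_z(z)\le\sup_u|u|^3f_j(u)\preceq1 .$$
The same bounds hold for $x'$ and, by Jensen's inequality, for $\bar x_{1-j}(z)$. Thus $P_0,P_1\in\mathcal P_A$.

*Step 4: The distance between the laws.* Given $z$, let $X_0$ and $X_1$ be independent draws from the two conditional laws of the regressor. Under $P_j$, the pair $(x,y)$ has the conditional law of
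$$\big(X_0+X_1+\xi-\bar x_{1-j}(z),\ \ g_0(X_0)+g_1(X_1)-\bar g(z)\big).$$
Only the mean of the normal variable $\xi-\bar x_{1-j}(z)$ depends on $j$. By the data processing inequality and Plancherel's identity, the Kullback–Leibler divergence between the two laws of $(y,x,z)$ satisfies
$$\mathrm{KL}\le\frac12\int\frac{\Gamma^2}{f_z}\preceq\|\mathcal F\Gamma\|_2^2+\|(\mathcal F\Gamma)'''\|_2^2 .$$

In Case 4, (12) bounds this by a multiple of $T^{-2\mu-1}$ in situation II and of $T^{1-2\mu}\lambda_2^2$ in situation III. Both equal $T^{-d}$, and we take $T=n^{1/d}$. In Cases 1–3 the bound is $T^C\exp(-2\alpha_mT^{\rho_m})$, and we take $T=T_+$ from (8) with $C_0$ large. In every case $n\,\mathrm{KL}\le C$.

Any test between the two samples then errs with probability at least $e^{-C}/4$ under one of them (Tsybakov (2009), Theorem 2.2). So, with at least this probability, any estimator misses one of the values $g_j(0)$ by half the separation (11) or more. That separation has the order claimed. ∎

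**Proof of Proposition 1.** Use situation II, but let $\xi$ be conditionally normal with mean zero and variance $\varsigma^2(z)=T(1+T|z-4|)^{-2}$. Since $f_z$ is bounded, $E\xi^2\preceq1$, so the second moments remain bounded. By (10) and (12), $|\Gamma(z)|\preceq T^{-\mu}(1+T|z-4|)^{-j}$ for every $j$. Therefore
$$\mathrm{KL}\le\frac12\int\frac{\Gamma^2}{f_z\varsigma^2}\preceq T^{-2\mu-2}.$$
Take $T=n^{1/(2\mu+2)}$ and conclude from (11) as before. ∎
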